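\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[body={15.5cm,21cm},top=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{corollary}[Theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\allowdisplaybreaks
\begin{document}
\title{Sunspots selected by vanishing common noise in extended mean field games with terminal constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study scalar extended mean field games with a terminal constraint, in which the mean control enters the dynamics nonlinearly. The interaction through states is monotone, while the interaction through controls need only be monotone at large scales. A nondegenerate additive common noise compatible with the constraint makes the equilibrium unique. We prove that every zero-noise limit is a sunspot equilibrium which minimizes a dual functional over semimartingales. For a generic interaction and almost every initial mean, the limit is unique in law and Markov. For constant coefficients, under a sign condition and a nondegeneracy condition, the limit is deterministic for almost every initial mean if and only if the interaction through controls is monotone. In the case of a single nondegenerate congestion interval we find the limit on an open set of initial means: the mean control has at most one jump, at a random time whose hazard rate we compute. This can happen although the noiseless game has exactly one deterministic equilibrium for every initial law.
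\end{abstract}

\textbf{MSC-classification}: 91A16; 49N80; 60H30; 93E20

\section{Introduction}

In a mean field game (MFG) \cite{HMC,LL}, a representative player responds to the distribution of a continuum of others. The game is called extended when the distribution of their controls matters too. Liquidation models add the requirement that the state vanish at the final time; see \cite{FGHP}, and \cite{CDV} for more general constraints. Hua and Luo \cite{HL} studied a constrained game in which the mean control $\mu$ enters the dynamics through a nonlinear term $b(t,\mu)$. Under sign conditions, they approach it by games with a terminal penalty.

Two features of their model suggest our question. First, the common noise appears neither in the dynamics nor in the cost. It is only a public signal, that is, a sunspot in the sense of Cass and Shell \cite{CS}. Second, the speed $g(t,y)$ at which the population liquidates is a nonlinear function of the shadow price $y$ of the inventory. The sign conditions of \cite{HL} make $g$ increasing, but under congestion a greater effort by everyone can slow everyone down. Suppose that the public signal is allowed to move the states a little, and that this effect is then removed. \emph{Does the equilibrium forget the signal, and if not, what randomness remains?}

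Common noise is known to restore uniqueness in unconstrained games of this type \cite{FT,LMWZ}. Delarue and Foguen Tchuendom \cite{DFT} computed the zero-noise limit in an example. At one exceptional initial mean, it is a coin toss at time zero between two deterministic equilibria. For classes of potential games, Cecchin and Delarue \cite{CDe} and Cecchin and Dianetti \cite{CDi} showed that minimizers of the potential are selected. In \cite{CDi} all limits are lotteries over deterministic equilibria, and the limit is deterministic for almost every initial mean. Daudin, Jackson and Seeger \cite{DJS} proved a similar principle for the many-player limit of submodular potential games. On the negative side, Graber and M\'esz\'aros \cite{GM} gave examples in which the entropy solution of the master equation corresponds to no deterministic equilibrium. When $g$ is not monotone, the Hamiltonian $H=\int g\,dy$ of the mean dynamics is not convex, and the selection results above do not apply.

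We give a selection principle for this case. The sunspot equilibria of the noiseless game, which are weak equilibria in the spirit of \cite{La}, are the critical points of a functional of the shadow price process. We show that vanishing noise selects its global minimizers, and that the minimizer is generically unique (Theorem \ref{selection}). In contrast with \cite{DFT,CDi}, the limit can be random on an open set of initial means, with randomness that arrives in the course of the game. For constant coefficients this happens exactly when $g$ is not monotone, provided $g$ has the sign of $y$ and finitely many critical points (Theorem \ref{dichotomy}). For one nondegenerate congestion interval and an open set of initial means, we determine the law of the limit, which is a crash at a random time (Theorem \ref{crash}). It follows that even a unique deterministic equilibrium need not be selected (Corollary \ref{example}).

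Without inventory cost, our functional would be, up to a linear term, the one which Cardaliaguet and Rainer \cite{CR} minimize over martingales to describe the optimal revelation of information in a zero-sum game. Their optimal martingales jump along flat pieces of a convex value function, and our verification argument follows theirs. The use of convex duality for a nonconvex Hamiltonian goes back to Hopf's formula, see \cite{BE}. The curve on which the crash takes place is a contact discontinuity of a nonconvex balance law, compare \cite{Da}. To our knowledge, these objects had not been connected with the selection of equilibria.

Section 2 contains the model and the results. In Section 3 we solve the game with noise and pass to the limit. Section 4 treats constant coefficients. No result of \cite{HL} is used in the proofs.

\textbf{Notations and Conventions.} For a filtration $\mathbb G$, $L^2_{\mathbb G}$ is the space of progressively measurable processes $a$ with $\E\int_0^Ta_t^2dt<\infty$. For a function of $(t,y)$, a prime denotes the derivative in $y$ and a star the convex conjugate in $y$. Thus $H^{**}$ is the convex envelope of $H$. We often omit the argument $t$. Positive constants $c,C$ may change from line to line.

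\section{Setting and main results}

The public information is an arbitrary filtration $\mathbb G=(\cG_t)$ satisfying the usual conditions and carrying a scalar Brownian motion $W^0$. We write $\E_t=\E[\,\cdot\,|\cG_t]$. The initial state $\xi\in L^2$ is independent of $\cG_T$ and has mean $x$. The player observes $\mathbb F=(\cG_t\vee\sigma(\xi))$. Let $\lambda\in[0,1]$, and let $\sigma$ be a deterministic function. If $\sigma=0$, then $W^0$ is not needed.

\medskip
\noindent\textbf{Problem (MF$_{\sigma,\lambda}$)} Find $\mu,\nu\in L^2_{\mathbb G}$ and a control $\alpha^*\in L^2_{\mathbb F}$ of finite cost such that
\begin{equation*}
\left\{\begin{aligned}
&\alpha^*\in\underset{\alpha\in L^2_{\mathbb F}}{\operatorname{argmin}}\ \frac12\E\Big[\int_0^T\Big(Q_t\big(X^\alpha_t+l(t,\nu_t)\big)^2+R_t\big(\alpha_t+h(t,\mu_t)\big)^2\Big)dt+\frac{(X^\alpha_T)^2}{\lambda}\Big];\\
&X^\alpha_t=\xi+\int_0^t\big(\alpha_s+b(s,\mu_s)\big)ds+\int_0^t\sigma_sdW^0_s;\\
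&\mu_t=\E_t[\alpha^*_t],\qquad \nu_t=\E_t[X^{\alpha^*}_t].
\end{aligned}\right.
\end{equation*}
For $\lambda=0$ the last term of the cost stands for the constraint $X_T^\alpha=0$. A solution is called an equilibrium, and it is \emph{deterministic} if $(\mu,\nu)$ is. When $\mathbb G$ is generated by $W^0$, (MF$_{0,0}$) is the constrained problem of \cite{HL} and (MF$_{0,1/L}$) is its penalized version, in the case $B=1$, $A=f=0$ of that paper. We treat only this case.

\medskip
\noindent\textbf{Assumption (H).} There are constants $\delta,K>0$ such that:
\begin{itemize}
\item[(i)] $Q,R\in C^1([0,T])$ take values in $[\delta,K]$.
\item[(ii)] $b,h,l\in C^1([0,T]\times\R)$ vanish on $[0,T]\times\{0\}$, and $|b'|,|h'|,|l'|\le K$, $|1+h'|\ge\delta$, $1+l'\ge\delta$.
\item[(iii)] Let $\rho(t,\cdot)$ be the inverse of $\mu\mapsto\mu+h(t,\mu)$, and let $g(t,y):=-\mu-b(t,\mu)$ with $\mu=\rho(t,-y/R_t)$. Then
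$$g(t,y)-g(t,\tilde y)\ge\delta(y-\tilde y)-K\qquad\text{for }y\ge\tilde y.$$
\end{itemize}
The sign condition on $b$ and $h$ in \cite{HL} says that $g'\ge1/R$. Condition (iii) also allows every bounded perturbation of such a function. We put
$$q(t,z):=Q_t(z+l(t,z)),\qquad H(t,y):=\int_0^yg(t,w)dw,\qquad F(t,z):=\int_0^zq(t,w)dw.$$
Both $g$ and $q$ are Lipschitz in the second variable and vanish at zero, and $q'\ge\delta^2$.

Let $\cY$ be the class of processes, on arbitrary filtered spaces, of the form
$$Y_t=M_t-\int_0^t\beta_sds,\quad t\in[0,T),\qquad \E\int_0^T(Y_t^2+\beta_t^2)dt<\infty,$$
where $M$ is a c\`adl\`ag martingale on $[0,T)$ and $\beta$ is progressively measurable. The value $Y_0$ may be random. Since $(T-t)\E M_t^2\le\E\int_t^TM_s^2ds$, we have
\begin{equation}\label{small}
(T-t)\E Y_t^2\to0\quad\text{as }t\uparrow T.
\end{equation}
By Lemma \ref{reduction} below, equilibria correspond one to one, through $\mu_t=\rho(t,-Y_t/R_t)$, to solutions $(\nu,Y)$ with $Y\in\cY$ of
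\begin{equation}\label{FB}
\left\{\begin{aligned}
d\nu_t&=-g(t,Y_t)dt+\sigma_tdW^0_t,&&\nu_0=x,\\
dY_t&=-q(t,\nu_t)dt+dM_t,&&\nu_t-\lambda Y_t\to0\text{ in }L^2\text{ as }t\uparrow T.
\end{aligned}\right.
\end{equation}
We call these solutions equilibria as well.

Put $\theta_t:=T-t+\lambda$. We say that $\sigma\in C([0,T])\cap C^1([0,T))$ is an \emph{admissible noise} for $\lambda$ if
$$\sigma>0\text{ on }[0,T)\qquad\text{and}\qquad\|\sigma\|_\lambda^2:=\int_0^T\frac{\sigma_t^2}{\theta_t}dt<\infty.$$
For $\lambda=0$ the second condition is the usual one for the constraint to be attainable, see \cite{BSV}.

\begin{Theorem}\label{wellposed}
Under assumption (H), let $\lambda\in[0,1]$ and let $\sigma$ be an admissible noise. Then for every $\mathbb G$, problem (MF$_{\sigma,\lambda}$) has exactly one equilibrium, and $(\nu,Y)$ is adapted to $W^0$.
\end{Theorem}

The selection is governed by the functional
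\begin{equation}\label{I}
I_x(Y):=\E\Big[\int_0^T\big(H(t,Y_t)+F^*(t,\beta_t)\big)dt-xY_0\Big],\qquad Y\in\cY.
\end{equation}
Let $\mathcal B$ be the separable Banach space, with the $C^1$ norm, of functions $\tilde b\in C^1([0,T]\times\R)$ which vanish on $[0,T]\times\{0\}$ and tend to zero at infinity with their first derivatives. Replacing $b$ by $b+\tilde b$ preserves (H), with a larger $K$.

\begin{Theorem}\label{selection}
Suppose assumption (H) holds.
\begin{itemize}
\item[(i)] $I_x$ attains its minimum on $\cY$. Every minimizer $Y$, together with $\nu_t=x-\int_0^tg(s,Y_s)ds$, is an equilibrium of (MF$_{0,0}$).
\item[(ii)] Let $\sigma^n$ be admissible noises for $\lambda_n$, with $\lambda_n+\|\sigma^n\|_{\lambda_n}\to0$. Then the laws of the equilibria $(\nu^n,Y^n)$ on $C([0,T])\times L^2(0,T)$ are relatively compact, and every limit point is the law of a pair as in (i).
\item[(iii)] There is a dense $G_\delta$ set of $\tilde b\in\mathcal B$ for which the game with coefficient $b+\tilde b$ has the following property. For almost every $x$, the minimizer of $I_x$ is unique in law and is a Markov process.
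\end{itemize}
\end{Theorem}

We call the limit points in (ii) \emph{zero-noise limits}. When the minimizer is unique in law, the whole sequence converges, and the limit depends neither on the profile of the noise nor on the penalties. One may take $\lambda_n=0$, or constant noises $\varepsilon_n$ and penalties $L_n\to\infty$ with $\varepsilon_n^2\log L_n\to0$.

Now let the coefficients be independent of time. In the time to go $\tau=T-t$, we call \emph{characteristics} the solutions of
\begin{equation}\label{char}
n'(\tau)=g(y(\tau)),\qquad y'(\tau)=q(n(\tau)).
\end{equation}
Let $(n^z,y^z)$ be the one that starts from $(0,z)$ at $\tau=0$. The deterministic equilibria of (MF$_{0,0}$) are the paths $(n^z,y^z)(T-t)$ with $n^z(T)=x$.

\begin{Theorem}\label{dichotomy}
Suppose (H) holds with constant coefficients, $yg(y)>0$ for $y\ne0$, and $g'$ has finitely many zeros. Let $T>0$ be arbitrary.
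\begin{itemize}
\item[(i)] If $g$ is monotone, then for every $x$ problem (MF$_{0,0}$) has exactly one equilibrium, and it is deterministic.
\item[(ii)] If $g$ is not monotone, there is a nonempty open interval of initial means $x$ for which no zero-noise limit is a deterministic equilibrium or a lottery over deterministic equilibria.
\end{itemize}
\end{Theorem}

\noindent\textbf{Assumption (C).} The coefficients are constant in time, the set $\{H>H^{**}\}$ is a single interval $(y_1,y_2)$, $g'>0$ on $\R\setminus(y_1,y_2)$, and $v:=g(y_1)=g(y_2)>0$.

\begin{Theorem}\label{crash}
Under assumptions (H) and (C), let $T>0$ and $x^*:=n^{y_2}(T)$. There are $\tau_*\in(0,T)$, $x_0<x^*$, a decreasing homeomorphism $\tau_1:(x_0,x^*)\to(0,\tau_*)$, and functions $S,y_-,y_+\in C^1([0,\tau_*])$ with
$$(S,y_-,y_+)(0)=(0,y_1,y_2),\qquad S'=g(y_+)=\frac{H(y_+)-H(y_-)}{y_+-y_-},$$
such that for $x\in(x_0,x^*)$ the minimizer of $I_x$ is unique in law. Hence so is the zero-noise limit. With $t_1:=T-\tau_1(x)$, it is the following process.
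\begin{itemize}
\item[(a)] On $[0,t_1]$, $(\nu,Y)$ follows the characteristic which arrives at $(S,y_+)(T-t_1)$.
\item[(b)] Then $(\nu_t,Y_t)=(S,y_+)(T-t)$ until a random time $\zeta\le T$. For $t_1\le t<T$,
$$\mathbb P(\zeta>t)=\exp\Big(-\int_{t_1}^t\Lambda(T-s)ds\Big),\qquad\Lambda:=\frac{q(S)-y_+'}{y_+-y_-}.$$
Here $\Lambda>0$ on $(0,\tau_*]$, and $\Lambda(\tau)\sim q'(0)v\tau/(y_2-y_1)$ as $\tau\to0$.
\item[(c)] If $\zeta<T$, then $Y$ jumps down to $y_-(T-\zeta)$, and $(\nu,Y)$ follows a characteristic from there to $\nu_T=0$.
\end{itemize}
\end{Theorem}

In particular $0<\mathbb P(\zeta<T)<1$. The martingale part of $Y$ is discontinuous, so this equilibrium cannot be realized in the Brownian filtration used in \cite{HL}, although it is a limit of equilibria adapted to that filtration.

\begin{corollary}\label{example}
Let $Q=R=1$, $h=l=0$ and $T>0$. There are functions $b\in C_c^\infty(\R)$, arbitrarily small in the supremum norm, such that (H) and (C) hold and (MF$_{0,0}$) has exactly one deterministic equilibrium for every initial law. For $x\in(x_0,x^*)$ this equilibrium is not the zero-noise limit.
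\end{corollary}

\section{Selecting an equilibrium via a dual problem}

Assumption (H) is in force from now on. We first construct a decoupling field for the game with noise. Its monotonicity then allows us to show that the equilibrium almost minimizes $I_x$.

\subsection{The problem with noise}

\begin{lemma}\label{reduction}
Let $\chi$ minimize $\int_0^T(Q\chi^2+R\dot\chi^2)dt+\chi_T^2/\lambda$ among deterministic functions with $\chi_0=1$. The equilibrium controls are exactly the processes $\alpha^*_t=\rho(t,-Y_t/R_t)+(\xi-x)\dot\chi_t$, where $(\nu,Y)$ solves \eqref{FB}.
\end{lemma}

\begin{proof}
Fix $(\mu,\nu)$, and let a bar denote conditional expectation given $\cG_T$. The cost and the constraint split into a part involving $(\bar X,\bar\alpha)$ and a part involving $(X-\bar X,\alpha-\bar\alpha)$. The second part is minimized pathwise, and only by $X-\bar X=(\xi-x)\chi$.

The first part is convex. Put $Y=-R(\bar\alpha+h(\mu))$, $k_t=\int_0^tQ(\bar X+l(\nu))ds$ and $M=Y+k$. If $\lambda>0$, its derivative in a direction $a\in L^2_{\mathbb G}$ is
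$$\E\int_0^T\big(k_T+\bar X_T/\lambda-M_t\big)a_tdt.$$
So $\bar\alpha$ is optimal if and only if $M_t=\E_t[k_T+\bar X_T/\lambda]$.

If $\lambda=0$, a feasible $\bar\alpha$ is optimal if and only if $M$ is orthogonal in $L^2_{\mathbb G}$ to $\{a:\int_0^Ta_tdt=0\}$. This space is the orthogonal complement of the martingales $\E_t[\eta]$, $\eta\in L^2$. The closure of the latter consists of all martingales on $[0,T)$ that lie in $L^2_{\mathbb G}$. Indeed, these form a closed space because $(T-t)\E M_t^2\le\E\int_t^TM_s^2ds$, and each of them is the limit of $M_{\cdot\wedge r}$ as $r\uparrow T$. In both cases the conditions $\bar\alpha=\mu$ and $\bar X=\nu$ now give \eqref{FB}, and conversely.
\end{proof}

The next lemma adapts the usual monotonicity method. If $\lambda>0$ we set $Y_T=\nu_T/\lambda$. If $\lambda=0$, terms containing $\lambda Y_T$ are zero.

\begin{lemma}\label{apriori}
Consider two solutions of \eqref{FB} on $[s,T]$, with square integrable initial values, the same filtration and the same $\lambda$, and noises of finite norm $\|\cdot\|_\lambda$. Let $\Delta$ denote differences. Then, with $C$ depending only on $\delta,K,T$,
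\begin{gather}
\theta_s|\Delta Y_s|^2+\E_s\Big[\int_s^T|\Delta Y|^2dt+\lambda|\Delta Y_T|^2+\int_s^T\theta\,d\langle\Delta M\rangle\Big]\le C\Big(\theta_s+\frac{|\Delta\nu_s|^2}{\theta_s}+\|\Delta\sigma\|^2_\lambda\Big),\label{upper}\\
|\Delta\nu_s|\le C\Big(\theta_s(1+|\Delta Y_s|)+\sqrt{\theta_s}\,\|\Delta\sigma\|_\lambda\Big).\label{lower}
\end{gather}
\end{lemma}

\begin{proof}
Apply the product rule to $\Delta\nu\Delta Y$ on $[s,r]$ and let $r\uparrow T$. If $\lambda=0$, then $\E|\Delta\nu_r|^2=o(T-r)$ because $\Delta\nu_T=0$, so $\Delta\nu_r\Delta Y_r\to0$ in $L^1$ by \eqref{small}. In both cases
\begin{equation}\label{product}
\E_s\Big[\lambda|\Delta Y_T|^2+\int_s^T(\Delta g\,\Delta Y+\Delta q\,\Delta\nu)dt\Big]=\Delta\nu_s\Delta Y_s+\E_s\int_s^T\Delta\sigma\,d\langle\Delta M,W^0\rangle.
\end{equation}
Let $\mathcal E=\E_s[\lambda|\Delta Y_T|^2+\int_s^T(|\Delta Y|^2+|\Delta q|^2)dt]$. The martingale $m_t=\Delta Y_t+\int_s^t\Delta q\,dr$ satisfies
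\begin{equation}\label{mart}
\theta_s|\Delta Y_s|^2+\E_s\int_s^T\theta\,d\langle\Delta M\rangle=\E_s\Big[\int_s^Tm_t^2dt+\lambda m_T^2\Big]\le C\mathcal E.
\end{equation}
By the Kunita--Watanabe inequality, the last term of \eqref{product} is therefore at most $C\|\Delta\sigma\|_\lambda\sqrt{\mathcal E}$. Since $\Delta g\Delta Y\ge\frac\delta2|\Delta Y|^2-C$ and $\Delta q\Delta\nu\ge c|\Delta q|^2$, we get
$$\mathcal E\le C\big(|\Delta\nu_s||\Delta Y_s|+\theta_s+\|\Delta\sigma\|_\lambda^2\big).$$
Together with \eqref{mart} and Young's inequality, this gives \eqref{upper}. Finally, $\Delta\nu_s=\E_s[\int_s^T\Delta g\,dt+\lambda\Delta Y_T]$ yields $|\Delta\nu_s|^2\le C\theta_s\mathcal E$, and \eqref{lower} follows in the same way.
\end{proof}

One of the two solutions may be $(0,0)$, with zero noise.

\begin{lemma}\label{field}
Let $\sigma$ be an admissible noise. There is $u\in C^{1,2}([0,T)\times\R)$, nondecreasing in the space variable, with
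\begin{equation}\label{pde}
u_t+\tfrac12\sigma_t^2u_{zz}-g(t,u)u_z+q(t,z)=0,
\end{equation}
such that for every $s<T$ and $\nu_s\in L^2(\cG_s)$, the solution of $d\nu=-g(t,u(t,\nu))dt+\sigma dW^0$ and $Y=u(t,\nu)$ solve \eqref{FB} on $[s,T]$.
\end{lemma}

\begin{proof}
Let $\lambda_n=\lambda\vee\frac1n$, $\pi_n(z)=n\tanh(z/n)$ and $q^n(t,z)=q(t,\pi_n(z))$. Choose uniformly bounded positive functions $\sigma^n\in C^1([0,T])$ which equal $\sigma$ on $[0,T-\frac1n]$. Then $\|\sigma^n\|_{\lambda_n}$ is bounded.

Equation \eqref{pde} with data $\sigma^n,q^n$ and terminal value $\pi_n/\lambda_n$ is a uniformly parabolic quasilinear Cauchy problem with bounded source and bounded smooth terminal value. It has a classical solution $u^n$, bounded together with its derivatives \cite[Chapter V, Theorem 8.1]{LSU}. For $k>0$, the difference $u^n(t,z+k)-u^n(t,z)$ solves a linear equation with bounded coefficients, nonnegative source and nonnegative terminal value. Hence $u^n$ is nondecreasing in $z$.

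Let $(\nu^n,Y^n)$ be the associated processes. We have $\nu^n_TY^n_T\ge\lambda_n|Y^n_T|^2$ and $zq^n(t,z)\ge c|q^n(t,z)|^2$. So the proof of \eqref{upper} applies to $(\nu^n,Y^n)$ and $(0,0)$, uniformly in $n$. In particular $|u^n(t,z)|\le C_r(1+|z|)$ for $t\le r<T$. By interior $L^p$ and Schauder estimates, a subsequence converges in $C^{1,2}_{\rm loc}([0,T)\times\R)$ to a nondecreasing solution $u$ of \eqref{pde} with the same bound.

Consequently $(\nu^n,Y^n)\to(\nu,Y)$ uniformly on $[s,r]$, almost surely and in $L^2$. So $Y+\int q(\nu)dt$ is a martingale on $[s,T)$, and $\E\int_s^TY^2dt<\infty$ by Fatou's lemma. Since $\E|\nu^n_t-\nu^n_r|^2\le C(T-r)$ for $t\in[r,T]$, we also have $\sup_{t\le T}\E|\nu^n_t-\nu_t|^2\to0$. If $\lambda=0$, then $\E|\pi_n(\nu^n_T)|^2=\lambda_n^2\E|Y^n_T|^2\le C\lambda_n$, so $\nu_T=0$. If $\lambda>0$, we pass to the limit in $Y^n_t=\E_t[\pi_n(\nu^n_T)/\lambda_n+\int_t^Tq^n(\nu^n)dr]$.
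\end{proof}

Lemma \ref{apriori}, applied to these solutions, gives for $k>0$
\begin{equation}\label{ubounds}
\begin{gathered}
|u(t,z)|\le C\Big(1+\frac{|z|}{\theta_t}+\frac{\|\sigma\|_\lambda}{\sqrt{\theta_t}}\Big),\qquad |z|\le C\Big(\theta_t(1+|u(t,z)|)+\sqrt{\theta_t}\|\sigma\|_\lambda\Big),\\
u(t,z+k)-u(t,z)\ge\frac{k}{C\theta_t}-1.
\end{gathered}
\end{equation}

\begin{proof}[Proof of Theorem \ref{wellposed}]
Existence follows from Lemma \ref{field}. Let $(\nu,Y)$ be any solution. It suffices to show that $Y=u(t,\nu)$, since $\nu$ then solves an equation with locally Lipschitz drift.

\textbf{Step 1:} Compare $(\nu,Y)$ with the solution of Lemma \ref{field} started from $(s,\nu_s)$. By \eqref{upper} and right continuity, $|Y_s-u(s,\nu_s)|\le C$ for all $s<T$. Fix $k>0$ and put $D_t=Y_t-u(t,\nu_t+k)$, so that $D\le C$.

We claim that $D_r\le0$ for all $r$ in a deterministic neighborhood of $T$. For $\lambda=0$ this follows from the last bound in \eqref{ubounds}. For $\lambda>0$, the two solutions started at time $r$ satisfy $\Delta Y_t=\E_t[\Delta\nu_T/\lambda+\int_t^T\Delta q\,ds]$. Hence $\sup_t\E|\Delta Y_t|^2\le C_\lambda(T-r)^2\sup_t\E|\Delta Y_t|^2$, and $Y_r=u(r,\nu_r)$ for $r$ near $T$.

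\textbf{Step 2:} Fix such an $r$. After parabolic rescaling of a cylinder of radius $c_r/(1+|z|)$ at $(t,z)$, equation \eqref{pde} has bounded coefficients. The interior gradient estimate gives $|u_z(t,z)|\le C_r(1+z^2)$ for $t\le r$. By It\^o's formula, the drift of $D$ is
$$q(\nu+k)-q(\nu)+u_z(\nu+k)\big(g(Y)-g(u(\nu+k))\big)\ge aD,$$
for a process $a$ with $|a_t|\le C_{r,k}(1+\nu_t^2)$. By Gronwall's lemma, $\sup_{t\le r}|\nu_t|\le C_r(1+|x|+\sup_t|\int_0^t\sigma dW^0|)$, which has Gaussian tails. So $\exp\int_s^{s'}|a|dt$ is integrable whenever $s'\le r$ and $s'-s$ is below a fixed number.

On such an interval, $D_t\exp(-\int_s^ta)$ is a local submartingale bounded above by an integrable variable. By Fatou's lemma, $D_{s'}\le0$ implies $D_s\le0$. Backward induction gives $D\le0$ on $[0,r]$, and hence on $[0,T)$. Letting $k\to0$ we obtain $Y\le u(t,\nu)$. The reverse inequality is symmetric.
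\end{proof}

\subsection{Taking the limit}

\begin{lemma}\label{verif}
Let $s<r<T$. Let $\Phi$ be locally Lipschitz on $[s,r]\times\R$, convex in $y$, with $|\Phi|\le C(1+y^2)$. Suppose that $\Phi_t+H(t,y)-F(t,\Phi_y)\ge e(t,y)$ almost everywhere, where $e\ge0$ is continuous. Then for every $Y\in\cY$,
$$\E\Big[\Phi(r,Y_r)+\int_s^r\big(H(t,Y_t)+F^*(t,\beta_t)\big)dt\Big]\ge\E\Big[\Phi(s,Y_s)+\int_s^re(t,Y_t)dt\Big].$$
\end{lemma}

\begin{proof}
For each real $\beta$ we have $\Phi_t-\beta\Phi_y+H+F^*(t,\beta)\ge e$. This inequality is linear in $\Phi$, so it holds everywhere on $[s',r']\times\R$, where $s<s'<r'<r$, after all terms are mollified in $(t,y)$. Apply It\^o's formula to the mollified $\Phi$. The second order and jump terms are nonnegative by convexity. The stochastic integral is a martingale because $|\Phi_y|\le C(1+|y|)$. Remove the mollification, using Fatou's lemma for $e$ and dominated convergence elsewhere. Finally let $s'\downarrow s$ and $r'\uparrow r$, and note that $\E\Phi(r,Y_{r-})\le\E\Phi(r,Y_r)$ by Jensen's inequality.
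\end{proof}

\begin{lemma}\label{almost}
Let $(\nu,Y)$ be the equilibrium for an admissible noise with $\|\sigma\|_\lambda\le1$. There is $C=C(\delta,K,T,x)$ such that for every $\tilde Y\in\cY$ bounded in $L^2$,
$$I_x(Y)\le I_x(\tilde Y)+C\|\sigma\|_\lambda+C\lambda\big(1+\sup_t\E\tilde Y_t^2\big).$$
\end{lemma}

\begin{proof}
Integrating \eqref{pde} in $z$, we find $V$ with $V_z=u$ and
$$V_t+\tfrac12\sigma^2u_z-H(t,u)+F(t,z)=0.$$
It is convex in $z$. By \eqref{ubounds}, $\Phi:=V^*$ is locally Lipschitz and has quadratic growth on $[0,r]\times\R$ for $r<T$. At a point of differentiability, $z=\Phi_y(t,y)$ satisfies $u(t,z)=y$ and $\Phi_t(t,y)=-V_t(t,z)$. Thus
$$\Phi_t+H-F(\Phi_y)=\tfrac12\sigma^2u_z\ge0.$$
Let $I^r_x$ be the functional \eqref{I} with the integral stopped at $r$. Lemma \ref{verif} gives
$$I^r_x(\tilde Y)+\E\Phi(r,\tilde Y_r)\ge\E[\Phi(0,\tilde Y_0)-x\tilde Y_0]\ge-V(0,x).$$

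Along the equilibrium, $\Phi(t,Y_t)=\nu_tY_t-V(t,\nu_t)$. By It\^o's formula its drift is $-H(Y)-F^*(q(\nu))+\sigma^2u_z$, so
$$I^r_x(Y)+\E\Phi(r,Y_r)=-V(0,x)+\E\int_0^r\sigma\,d\langle M,W^0\rangle.$$
The last term is at most $C\|\sigma\|_\lambda$ by \eqref{upper}. Moreover, $\Phi(r,\cdot)$ is minimal at $u(r,0)$. If $y=u(r,z)$, convexity and \eqref{ubounds} give
$$\Phi(r,y)-\min\Phi(r,\cdot)\le|z|\,|y-u(r,0)|\le C\big(\theta_r(1+y^2)+\|\sigma\|_\lambda^2\big).$$
Therefore $I^r_x(Y)\le I^r_x(\tilde Y)+C\|\sigma\|_\lambda+C\theta_r(1+\E\tilde Y_r^2)$. Let $r\uparrow T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{selection} (i) and (ii)]

\textbf{Step 1:} Every minimizing sequence $(Y^n)$ has a subsequence that converges in law on $L^2(0,T)$ to a minimizer.

We have $H\ge cy^2-C$, $F^*\ge c\beta^2$ and $\E Y_0=\E[Y_t+\int_0^t\beta ds]$ for all $t$. Hence $\E\int_0^T(|Y^n|^2+|\beta^n|^2)dt$ is bounded. The processes $B^n=\int_0^\cdot\beta^nds$ are then tight in $C([0,T])$. The martingales $M^n$ are bounded in $L^2$ on compact subsets of $[0,T)$. By \cite[Theorem 4]{MZ}, they are tight in the space of c\`adl\`ag paths with the topology of convergence in measure.

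By Skorokhod's representation, we may assume along a subsequence that $(B^n,M^n)\to(B,M)$ almost surely. Then $M^n\to M$ in $L^1(dt\otimes\mathbb P)$. Along a further subsequence, $M^n_t\to M_t$ in $L^1$ for almost every $t$. The martingale property for the filtration of $(B,M)$ passes to the limit at these times, and extends to all times by right continuity. Also $\E M^n_0\to\E M_0$.

Put $Y=M-B$. By Fatou's lemma and the convexity of $F^*$, the process $B$ is absolutely continuous and both integral terms in \eqref{I} are lower semicontinuous. So $Y\in\cY$ is a minimizer, and $\E\int H(Y^n)dt\to\E\int H(Y)dt$. Thus $|Y^n|^2$ is uniformly integrable, and $Y^n\to Y$ in $L^2(dt\otimes\mathbb P)$.

\textbf{Step 2:} The derivative of $I_x$ at $Y$ in the direction $\E_t[\eta]-\int_0^t\gamma ds$ is
\begin{equation}\label{EL}
\E\Big[\eta\Big(\int_0^Tg(Y)dt-x\Big)\Big]+\E\int_0^T\gamma_t\Big((F^*)'(\beta_t)-\int_t^Tg(Y)ds\Big)dt.
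\end{equation}
It vanishes for all $\eta$, with $\gamma=0$, if and only if $\nu_T=0$. In that case $\int_t^Tg(Y)ds=\nu_t$ is adapted, so it vanishes for all $\gamma$ if and only if $\beta=q(\nu)$. Hence the critical points are exactly the equilibria of (MF$_{0,0}$). This proves (i).

\textbf{Step 3:} Stopping the martingale part at $r$ and letting $r\uparrow T$ shows that $\inf I_x$ may be computed over processes bounded in $L^2$. By Lemma \ref{almost}, the equilibria $Y^n$ in (ii) form a minimizing sequence. We conclude by Step 1, since $\nu^n=x-\int g(Y^n)dt+\int\sigma^ndW^0$ and the last term tends to zero uniformly in probability.
\end{proof}

\subsection{Generic uniqueness of the limit}

Step 1 below follows the idea of Ma\~n\'e's generic uniqueness theorem \cite{Ma}. Step 2 adapts the passage from marginals to laws in martingale problems \cite[Section 6.2]{SV}.

\medskip
\begin{proof}[Proof of Theorem \ref{selection} (iii)]

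\textbf{Step 1:} Replacing $b$ by $b+\tilde b$ adds to $H$ the function
$$H_{\tilde b}(t,y)=-\int_0^y\tilde b\big(t,\rho(t,-w/R_t)\big)dw,$$
which is linear in $\tilde b$ and bounded by $\|\tilde b\||y|$. The minimal value $\mathcal V(\tilde b,x)$ is therefore concave, and $|\mathcal V|\le C(1+x^2+\|\tilde b\|^2)$. Mazur's theorem \cite{Ph} states that a continuous concave function on a separable Banach space is G\^ateaux differentiable on a dense $G_\delta$ set. Apply it to $\int\mathcal V(\cdot,x)e^{-x^2}dx$, and fix $\tilde b$ in that set.

For $d\in\mathcal B$, the one-sided directional derivatives satisfy $\partial_d\mathcal V+\partial_{-d}\mathcal V\le0$, and the integral of this sum against $e^{-x^2}dx$ is zero. So for almost every $x$ the sum vanishes for all $d$ in a countable dense set. Fix such an $x$. Every minimizer satisfies
$$\partial_d\mathcal V\le\E\int_0^TH_d(t,Y_t)dt\le-\partial_{-d}\mathcal V.$$
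By density, the middle term is the same for all minimizers, for every $d\in\mathcal B$. Each $\varphi\in C_c^\infty((0,T)\times(\R\setminus\{0\}))$ equals $H_d$ for $d(t,\mu)=-\varphi'(t,-R_t(\mu+h(t,\mu)))$. Hence the law of $Y_t$ is the same for all minimizers for almost every $t$, and by right continuity for every $t<T$.

\textbf{Step 2:} Let $Y^1,Y^2$ be minimizers, and let $\mathbb G^i$ be the filtration generated by $(M^i,\int\beta^idt)$. Fix $s<T$. Couple the two so that $Y^1_s=Y^2_s$ and they are conditionally independent given this value. Then $M^1$ and $M^2$ are martingales on $[s,T)$ for $\mathcal H_t=\cG^1_t\vee\cG^2_t$.

Given $G\in\mathcal H_s$, exchange the paths of $Y^1$ and $Y^2$ after time $s$ on $G$. The resulting processes $\tilde Y^i$ belong to $\cY$, for the filtration equal to $\cG^i_t$ before $s$ and to $\mathcal H_t$ from $s$ on. The sum of their costs is unchanged, so both are minimizers. Step 1 gives $\E[\mathbf 1_G\varphi(Y^1_t)]=\E[\mathbf 1_G\varphi(Y^2_t)]$ for $t\ge s$ and bounded $\varphi$. Therefore
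$$\E[\varphi(Y^1_t)|\cG^1_s]=\E[\varphi(Y^2_t)|\cG^2_s].$$
These two variables are equal and conditionally independent given $Y^1_s$, so they are a function of $Y^1_s$. Thus $Y^1$ and $Y^2$ are Markov, with the same marginals and the same transition laws.
\end{proof}

\section{Constant coefficients}

We write $\ell_p(y)=H(p)+g(p)(y-p)$ for the tangent to $H$ at $p$. On any interval where $g$ is increasing, system \eqref{char} is cooperative and obeys the comparison principle.

\subsection{When the limit is random}

\begin{proof}[Proof of Theorem \ref{dichotomy}]
By the sign condition, $y^z$ keeps the sign of $z$ and $|y^z|\ge|z|$. So $n^z(T)\to\pm\infty$ as $z\to\pm\infty$, and a deterministic equilibrium exists for every $x$. If $g$ is monotone, it is strictly increasing, and \eqref{product} shows that every equilibrium equals this one. This proves (i).

Suppose that $g$ is not monotone. Each component of the nonempty open set $\{H>H^{**}\}$ is bounded, and $g$ takes equal values at its ends. By Rolle's theorem there are finitely many components. None contains the minimum point $0$ of $H$. After a reflection if necessary, the highest one, $(y_1,y_2)$, has $y_2>0$. Then $g$ is positive and strictly increasing on $[y_2,\infty)$. For $p>y_2$, we have $H>\ell_p$ except at $p$. Put $x^*=n^{y_2}(T)$.

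\textbf{Step 1:} If the deterministic equilibrium with terminal value $z$ is a minimizer, then $H(z)=H^{**}(z)$. Otherwise there is a centered two-valued variable $\eta$ with $\E H(z+\eta)<H(z)$. Adding the martingale $\eta\mathbf 1_{[r,T)}$ to $Y$ then lowers $I_x$ for $r$ near $T$.

\textbf{Step 2:} For $x=x^*$, the only minimizer is $Y^*_t=y^{y_2}(T-t)$. Indeed, $Y^*$ is a critical point in any filtration by \eqref{EL}, and $F^*$ is convex. So for $Y\in\cY$,
$$I_{x^*}(Y)-I_{x^*}(Y^*)\ge\E\int_0^T\big(H(Y_t)-\ell_{Y^*_t}(Y_t)\big)dt,$$
and $Y^*_t>y_2$ for $t<T$.

\textbf{Step 3:} Suppose that there are $x_k<x^*$ tending to $x^*$ which have deterministic minimizers, with terminal values $z_k$. The sequence $(z_k)$ is bounded, and each limit point gives a minimizer for $x^*$. By Step 2, $z_k\to y_2$. By Step 1, $z_k\ge y_2$ for large $k$. Comparison yields $x_k\ge x^*$, a contradiction.

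So no deterministic equilibrium is a minimizer for $x$ in some interval $(x_0,x^*)$. The value of $I_x$ at a lottery over deterministic equilibria is the average of their values, so no lottery is a minimizer either. Theorem \ref{selection} (ii) completes the proof.
\end{proof}

\subsection{The law of the crash}

Assume (C). Choose $\epsilon>0$ such that $y_1+\epsilon<\bar y:=y_2-\epsilon$, $g(\bar y)>0$, and $g'>0$ outside $(y_1+\epsilon,\bar y)$. Put $\kappa=q'(0)v>0$.

\begin{lemma}\label{curve}
For all small $\tau_0>0$ there are $S,y_\pm\in C^1([0,\tau_0])$, with $(S,y_-,y_+)(0)=(0,y_1,y_2)$, such that the following holds on $(0,\tau_0]$.
\begin{itemize}
\item[(i)] $(S,y_-)(\tau)=(n^z,y^z)(\tau)$ for some $z<y_1+\epsilon/2$. Also $S>0$ and $y_+>\bar y$.
\item[(ii)] $S'=g(y_+)<g(y_-)$ and $y_+'<q(S)$. Moreover $q(S)-y_+'\sim\kappa\tau$ as $\tau\to0$.
\item[(iii)] $H\ge\ell_{y_+}$ on $[y_-,\infty)$, with equality exactly at $y_-$ and $y_+$.
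\end{itemize}
\end{lemma}

\begin{proof}
By the implicit function theorem, the equation $\ell_p(a)=H(a)$ defines a $C^1$ function $p(a)$ near $y_1$, with
$$p(y_1)=y_2,\qquad p'(a)=\frac{g(p)-g(a)}{g'(p)(p-a)}=O(|a-y_1|).$$
As $g'(y_1)>0$, we have $g(p(a))<g(a)$ for $a>y_1$ close to $y_1$. For such $a$, $H>\ell_{p(a)}$ on $(a,\infty)\setminus\{p(a)\}$. This follows from strict convexity on $(a,y_1+\epsilon]$ and on $[\bar y,\infty)$. On $[y_1+\epsilon,\bar y]$ it follows from $H>\ell_{y_2}$ by continuity.

The function $n^z(\tau)/\tau=\int_0^1g(y^z(\tau r))dr$ is $C^1$ in $(\tau,z)$, and its derivative in $z$ at $(0,y_1)$ is $g'(y_1)>0$. So $y^z(\tau)=\mathcal A(\tau,n^z(\tau)/\tau)$ near $(0,y_1)$, for a $C^1$ function $\mathcal A$ defined near $(0,v)$. We have $y^z(r)=z+\frac12\kappa r^2+o(r^2)$ as $(r,z)\to(0,y_1)$. Thus the solution of $n^z(\tau)=v\tau$ is $z=y_1-\frac16\kappa\tau^2+o(\tau^2)$, and
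\begin{equation}\label{Aexp}
\mathcal A(\tau,v)=y_1+\tfrac13\kappa\tau^2+o(\tau^2).
\end{equation}

On the set of $w\in C([0,\tau_0])$ with $|w(\tau)-v|\le\tau^3$, consider the map
$$w\mapsto\frac1\tau\int_0^\tau g\big(p(\mathcal A(r,w(r)))\big)dr.$$
The integrand is $v+O(r^4)$, and its Lipschitz constant in $w$ is $O(r^2)$. For small $\tau_0$ the map is a contraction of this set. Its fixed point satisfies $w'=O(\tau^2)$. Put $S=\tau w$, $y_-=\mathcal A(\tau,w)$ and $y_+=p(y_-)$. Then $S'=g(y_+)$, and $y_->y_1$ by \eqref{Aexp}. Finally $y_+'=p'(y_-)y_-'=O(\tau^2)$, whereas $q(S)\sim\kappa\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{crash}]
Fix $\tau_0<T$ as in Lemma \ref{curve}, so small that $y^{y_1+\epsilon/2}<y_1+\epsilon$ on $[0,\tau_0]$. In this proof, the first argument of all functions is the time to go.

\textbf{Step 1:} A convex function near the terminal time. For $z\le y_1+\epsilon/2$ and $\tau\le\tau_0$, comparison keeps $y^z$ in the region where $g'>0$. The linearized system then gives $\partial_zy^z\ge1$, and $\partial_zn^z>0$ for $\tau>0$. Define $\Psi(\tau,y)$ for $y\le y_-(\tau)$ by
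$$\Psi(\tau,y^z(\tau))=\int_0^\tau\big(H(y^z)+F^*(q(n^z))\big)dr.$$
Differentiation in $z$ and in $\tau$ gives $\Psi_y=n^z$ and $\Psi_\tau+F(\Psi_y)=H$. Let
$$\Pi(\tau,y)=\Psi(\tau,y_-(\tau))+S(\tau)(y-y_-(\tau))$$
be the tangent at $y_-$, and set $\Psi=\Pi$ for $y\ge y_-$. By Lemma \ref{curve}, $\Pi_\tau=\ell_{y_+}(y)-F(S)$. Thus $\Psi$ is $C^1$ and convex in $y$, $\Psi\ge\Pi$, $|\Psi|\le C\tau(1+y^2)$, and
\begin{equation}\label{defect}
H-\Psi_\tau-F(\Psi_y)=(H-\ell_{y_+})\mathbf 1_{\{y\ge y_-\}}\ge0.
\end{equation}

\textbf{Step 2:} Extension to $[0,T]$. For $\tau_1\in(0,\tau_0)$, let $(\hat n,\hat y)$ be the characteristic on $[\tau_1,T]$ that starts from $(S,y_+)(\tau_1)$. It stays in $\{n>0,\ y>\bar y\}$. By Lemma \ref{curve} (ii) and comparison,
$$\hat n>S\quad\text{and}\quad\hat y>y_+\quad\text{on }(\tau_1,\tau_0].$$
Comparing two such characteristics, we see that $x:=\hat n(T)$ is a strictly decreasing continuous function of $\tau_1$. It tends to $x^*$ as $\tau_1\to0$. Since $y^{y_2}(\tau_0)>y_2$, there is $\tau_*\in(0,\tau_0)$ such that $\hat y>y_2$ on $[\tau_0,T]$ whenever $\tau_1<\tau_*$. This defines $x_0$ and $\tau_1(x)$.

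Fix $x\in(x_0,x^*)$. The function
$$\hat\Pi(\tau,y)=\Pi(\tau_1,y)+\int_{\tau_1}^\tau\big(\ell_{\hat y(r)}(y)-F(\hat n(r))\big)dr$$
is affine in $y$ with slope $\hat n(\tau)$, and
\begin{equation}\label{defect2}
H-\hat\Pi_\tau-F(\hat\Pi_y)=H-\ell_{\hat y}.
\end{equation}
The right side is nonnegative for $y\ge\bar y$. If $\tau\ge\tau_0$, it is positive for all $y\ne\hat y(\tau)$. For $y\le\bar y$ and $\tau\in(\tau_1,\tau_0]$, we have
$$\partial_\tau(\hat\Pi-\Pi)=\ell_{\hat y}(y)-\ell_{y_+}(y)-F(\hat n)+F(S)<0,$$
because $\partial_p\ell_p(y)=g'(p)(y-p)<0$ for $p>\bar y$. Hence $\hat\Pi<\Psi$ there. Define
$$\Phi=\Psi\ \text{ on }[0,\tau_1],\qquad\Phi=\max(\Psi,\hat\Pi)\ \text{ on }[\tau_1,\tau_0],\qquad\Phi=\hat\Pi\ \text{ on }(\tau_0,T].$$
On each of the three intervals, $H-\Phi_\tau-F(\Phi_y)\ge0$ almost everywhere. Also $\Phi(\tau_0,\cdot)\ge\hat\Pi(\tau_0,\cdot)$. Lemma \ref{verif} and \eqref{small} give, for all $Y\in\cY$ and $t<T$,
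\begin{equation}\label{togo}
\E\int_t^T\big(H(Y)+F^*(\beta)\big)ds\ge\E\Phi(T-t,Y_t).
\end{equation}
Since $\hat\Pi(T,\cdot)$ has slope $x$, it follows that $I_x\ge\hat\Pi(T,0)$.

\textbf{Step 3:} The process (a)--(c) is a minimizer. On $(t_1,\zeta)$ we have $dY=-y_+'dt=-q(S)dt+\Lambda(y_+-y_-)dt$, and the last term compensates the jump. So $Y\in\cY$ with $\beta=q(\nu)$, and $\nu_T=0$ by Lemma \ref{curve} (i).

On $[0,t_1]$, $d\hat\Pi(T-t,Y_t)=-(H(Y)+F^*(\beta))dt$, and at $t_1$ the values of $\hat\Pi$ and $\Psi$ along $Y$ agree. After $t_1$, we have $\Psi_y(T-t,Y_t)=\nu_t$, the defect \eqref{defect} vanishes along $Y$, and the jump stays in the affine part of $\Psi$. Thus
$$d\Psi(T-t,Y_t)=-\big(H(Y)+F^*(\beta)\big)dt+\nu_tdM_t.$$
Taking expectations gives $I_x(Y)=\hat\Pi(T,0)$.

\textbf{Step 4:} Every minimizer $(\nu,Y)$ follows (a). All the inequalities leading to $I_x\ge\hat\Pi(T,0)$ are now equalities. In particular, \eqref{togo} is an equality for each $t$, the defect \eqref{defect2} vanishes along $Y$ for $\tau>\tau_0$, and \eqref{defect} vanishes along $Y$ for $\tau<\tau_1$. So $(\nu,Y)=(\hat n,\hat y)$ for $\tau>\tau_0$.

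Next apply \eqref{togo} to $Y+\varepsilon\E_\cdot[\eta]$, where $\eta$ is bounded and $\cG_t$-measurable. As $\int_t^Tg(Y)ds=\nu_t$, convexity gives
$$\varepsilon\E[\eta\,\partial_y^+\Phi(T-t,Y_t)]\le\varepsilon\E[\eta\nu_t]+O(\varepsilon^2)$$
for both signs of $\varepsilon$, where $\partial_y^+$ is the right derivative. Hence
\begin{equation}\label{slope}
\nu_t=\partial_y^+\Phi(T-t,Y_t)\quad\text{a.s.}
\end{equation}
For $\tau\in(\tau_1,\tau_0]$, the slopes of $\Phi$ lie in $(-\infty,S]\cup\{\hat n\}$, and the slope $\hat n>S$ occurs only at points $y>\bar y$. By continuity of $\nu$, we get $\nu=\hat n$ up to time $t_1$. Then $g(Y)=g(\hat y)$ and $Y>\bar y$ for almost every $t<t_1$. So $Y=\hat y$ on $[0,t_1)$.

\textbf{Step 5:} Every minimizer follows (b) and (c). By \eqref{defect}, \eqref{slope} and right continuity, at each $t\in[t_1,T)$ either $(\nu,Y)=(S,y_+)$, or $Y\le y_-$ and $\nu=\Psi_y(T-t,Y)$. Let
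$$\zeta=\inf\{t\ge t_1:\nu_t<S(T-t)\}\wedge T.$$
On $[t_1,\zeta)$ we have $\nu=S$, so $Y\in\{y_-,y_+\}$ and $g(Y)=S'<g(y_-)$. Hence $Y=y_+$ there.

On an interval where $\nu<S$, the relation $\nu=\Psi_y(\tau,Y)$ makes $Y$ a $C^1$ function of $(\tau,\nu)$. By uniqueness for ordinary differential equations, $(\nu,Y)$ follows one of the curves $(n^z,y^z)$ on that interval. Where $n^z$ meets $S$, we have $(n^z-S)'=g(y_-)-S'>0$. So $n^z$ cannot reach $S$ from below as $\tau$ decreases. Therefore $\nu<S$ on all of $(\zeta,T)$, which is (c).

It remains to find $G(t)=\mathbb P(\zeta>t)$. Put $m_\pm(t)=y_\pm(T-t)+\int_{t_1}^tq(S(T-s))ds$. By Step 4, the martingale
$$Y_t+\int_{t_1}^tq(\nu)ds=m_+(t)\mathbf 1_{\{t<\zeta\}}+m_-(\zeta)\mathbf 1_{\{t\ge\zeta\}}$$
has mean $Y_{t_1-}=m_+(t_1)$. This says that $(m_+-m_-)dG=-G\,\dot m_+dt$ on $[t_1,T)$, with $G(t_1-)=1$. Since $\dot m_+=q(S)-y_+'$, we obtain (b).
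\end{proof}

\begin{proof}[Proof of Corollary \ref{example}]
Take $\phi\in C_c^\infty(-1,1)$ with $1+\phi'<0$ on $(-\frac14,\frac14)$ and $1+\phi'>0$ outside $[-\frac14,\frac14]$. Let $b(\mu)=-\varepsilon\phi(-(\mu+1)/\varepsilon)$, so that
$$g(y)=y+\varepsilon\phi\Big(\frac{y-1}{\varepsilon}\Big),\qquad q(z)=z.$$
For small $\varepsilon$, (H) holds and $yg(y)>0$ for $y\neq0$. The function $H$ is strictly concave on one closed interval, which lies in $\{H>H^{**}\}$, and $g'>0$ elsewhere. Hence (C) holds.

Only the curves $y^z$ with $z>0$ can visit $J=[1-\varepsilon,1+\varepsilon]$. They are increasing, and $(y^z)''=g(y^z)\ge\frac12$ while they are in $J$. So they spend at most a time $\sqrt{8\varepsilon}$ there. The pair $(P,N)=(\partial_zy^z,\partial_zn^z)$ solves $N'=g'(y^z)P$, $P'=N$, with $(P,N)(0)=(1,0)$. Here $g'$ is bounded uniformly in $\varepsilon$ and equals $1$ outside $J$. By Gronwall's lemma,
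$$\partial_zn^z(T)=\sinh T+O(\sqrt\varepsilon)\quad\text{uniformly in }z.$$
For small $\varepsilon$, the map $z\mapsto n^z(T)$ is thus a bijection of $\R$, and the deterministic equilibrium is unique for every initial law. The last assertion follows from Theorem \ref{crash}.
\end{proof}

\end{document}
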